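# For Circuits, Bounded Credit Assignment Reduces to Standard On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Long showed that, if computation is free, an on-line learner can cope with being told only that a prediction was wrong, or only that one of its last $r$ predictions was wrong. Their simulation can take exponential time, and they asked for an efficient one. We give a polynomial-time simulation for the class of all circuits. If a deterministic polynomial-time algorithm learns circuits in the standard mistake-bound model, then for every fixed $k$ and $r$ another such algorithm learns $k$-valued circuits from one bit of reinforcement per $r$ predictions. The converse is easy, so for circuits these models are equivalent. The exponent of the polynomial grows with $k$ and $r$, and if one-way functions exist then circuits are hard to learn in all of the models. The equivalence follows from a general simulation for any class that comes with two subroutines: an off-line search for correlation, and a standard on-line learner for majority votes of the hypotheses that the search returns.

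**Keywords:** Computational learning theory, Mistake bounds, Bandit feedback, Temporal credit assignment, Hard-core sets.

## 1. Introduction

This paper gives a new method for simulating one on-line learning model in another, and applies it to models in which the learner is not shown the correct label. Auer and Long [3] compared these models with computation ignored. Their algorithms run weighted copies of a standard learner, one for each guess about the withheld information, and the number of copies can be exponential in the mistake bound. They asked for a more efficient simulation, even at the price of more mistakes. We answer this question for the class of all circuits, when the number of labels and the delay of the reinforcement are bounded. As in [3], all learners are deterministic.

### 1.1. The standard mistake-bound model

In each trial of the standard model [1, 21], the learner receives an instance $x$, predicts a binary value, and is shown $f(x)$, where $f$ is an unknown member of a known class.

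We say that *circuits are efficiently learnable* in a model if a single deterministic algorithm, given $n$ and $s$, learns every function on $\{0,1\}^n$ that has a circuit of size $s$. It must make $\mathrm{poly}(n,s)$ mistakes and spend time $\mathrm{poly}(n,s,t)$ on the $t$th trial. The environment is computationally unbounded.

Circuits are efficiently learnable in the standard model if $\mathrm{P}=\mathrm{NP}$, by approximate counting [6, 26]. They are not if one-way functions exist [12, 13]. Our results about circuits are reductions, which show that the models below are all easy or all hard.

### 1.2. Weak reinforcement

With *weak reinforcement*, or bandit feedback, there are $k$ labels and the learner is told only whether its prediction was right. The *MB model* of [3] is harsher. There the environment names one wrong label, and the learner is charged if that label was its prediction. Ignoring computation, weak reinforcement costs a factor of $O(k\log k)$ in mistakes [3, 23].

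Already for $k=3$, a mistake yields no labelled example to pass to a standard learner. We show that if circuits are efficiently learnable in the standard model, then $k$-valued circuits can be learned in both models with mistakes and time per trial at most
$$(n+s)^{k^{O(1)}}.$$

### 1.3. Temporal credit assignment

With *delayed, ambiguous reinforcement* [3], the learner makes $r$ predictions in a round, each before it sees the next instance. It is then told only whether all $r$ were right. Ignoring computation, this costs a factor of $O(2^r\log r)$ for two labels and $r\ge2$ [3, 11].

Under the same hypothesis as above, we learn $k$-valued circuits in this model with mistakes and time per round at most
$$(n+s)^{k^{O(r)}}.$$
This is polynomial for fixed $k$ and $r$.

### 1.4. Yes-no questions

The main theorem of [3] says that arbitrary yes-no questions can be removed from a learner in the MB model at a small cost in mistakes. We determine when this can be done in polynomial time. For any fixed number of labels, it can be done for every class of polynomial-size circuits if and only if circuits are efficiently learnable in the standard model.

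### 1.5. A unifying framework: the episodic model

These results follow from one theorem about the *episodic model*. The learner makes $r$ binary decisions in a round, and the environment may answer FALSE at the end of any round in which the learner departed from a hidden policy. The theorem applies to any class of policies that comes with the two subroutines named in the abstract. For circuits, we build both from the assumed standard learner.

The idea is to move the blame backward, one step at a time. We fix the behavior at the first $r-1$ steps. After each FALSE we tell a standard learner that the *last* prediction was wrong, although this may be untrue. If that learner exceeds its mistake bound, then no small circuit fits the labels we gave it. Boosting then finds a distribution of rounds on which no small circuit is even correlated with them.

Now consider the circuit that outputs the correct last prediction if all earlier predictions were correct, and abstains otherwise. It never contradicts our labels, so on this distribution it must almost always abstain. We have therefore found rounds in which an *earlier* prediction was almost certainly wrong, and we can repeat the argument at step $r-1$. The blame cannot move past step 1, so the number of FALSE rounds is bounded.

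### 1.6. Related results and the organization of the paper

The bounds of [3] were sharpened and extended in [7, 8, 9, 11, 23]. The general simulations there either ignore computation or keep exponentially many copies. Caps on the number of operations per round are studied in [10], and the number of oracle calls in agnostic on-line learning in [2]. As far as we know, the only earlier route to polynomial time for circuits in the models above was approximate counting with an NP oracle, as in [6].

Off-line algorithms do not in general give on-line ones [5, 14], so our simulation needs more than its off-line subroutine. Randomization solves one of our cases easily, namely weak reinforcement when the label is fixed before the learner's coins are tossed. The learner can learn the predicate $f(x)=y$ and guess whenever its hypothesis accepts no label. This depends on lucky guesses being confirmed, which a deterministic learner cannot count on and the MB model does not provide.

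We use several known ideas.

- Weighted copies of a learner come from [3].
- Finding a hard-core distribution by smooth boosting comes from [15, 19, 25], and sparsifying a vote from [24].
- Working backward through the steps of a round is familiar from policy search [4].
- Appendix A combines the on-line to batch conversion [22], the hiding of a bit in examples as in cryptographic hardness proofs [17], and the hybrid argument of [20, 27]. It also uses the fact that a deterministic learner yields a hard function [18].

Section 2 shows how polynomially many copies of a learner can handle unreliable counterexamples. Section 3 proves the general theorem, Section 4 gives its applications, and Section 5 concludes. Appendix A constructs the off-line subroutine for circuits.

## 2. Learning from unreliable counterexamples

Binary labels are $\pm1$, and $\mathrm{sign}(0)=1$. We view a standard learner on a domain $Z$ as a function $A(\Lambda,z)$ that predicts the label of $z$ from a list $\Lambda$ of labelled examples. We use only one property of a learner with mistake bound $M$ for a class $V$:

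> If $\Lambda$ is consistent with a member of $V$, and $A$ mispredicts each example of $\Lambda$ given the preceding ones, then $|\Lambda|\le M$.

On inconsistent lists, an efficient learner is cut off at its time bound and predicts $1$.

A distribution is *explicit* if it is given as a finite list of points with rational probabilities. Its *length* is the number of points plus the number of bits in the probabilities. Until Section 4, handling a point or calling a subroutine counts as one step.

Later we will obtain counterexamples only as distributions, in which a small unknown part is mislabelled. The next result forces every member of $V$ to disagree with a noticeable part of what we are given.

**Theorem 1.** *Let $A$ have mistake bound $M\ge1$ for $V$, and let $T=4M$. There is a deterministic algorithm that plays $T$ stages. In stage $j$ it announces $h_j:Z\to\{-1,1\}$ and then receives an arbitrary explicit distribution $\mu_j$ on $Z$. Let $\mu$ be the distribution of $(z,-h_j(z))$, where $j$ is uniform and $z\sim\mu_j$. Then*
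$$\Pr_{(z,b)\sim\mu}[v(z)\ne b]\ \ge\ \frac1{4T}\qquad\text{for all }v\in V.$$
*If each $\mu_j$ has length at most $L$, then the algorithm and each evaluation of an $h_j$ take $\mathrm{poly}(M,L)$ steps.*

**Proof:** For each point $u$ of the circle $\mathbb R/\mathbb Z$ we keep a list $\Lambda_u$, initially empty. The circle is always divided into finitely many arcs on which $\Lambda_u$ is constant. Each arc is thus a copy of $A$, weighted by its length. In stage $j$ we announce
$$h_j(z)=\mathrm{sign}\int A(\Lambda_u,z)\,du .$$

On receiving $\mu_j$, divide a second circle into arcs of lengths $\mu_j(z)$, and let $\zeta(u)$ be the point $z$ whose arc contains $u$. For a shift $\sigma$, let
$$E_\sigma=\{u: A(\Lambda_u,\zeta(u+\sigma))=h_j(\zeta(u+\sigma))\}.$$
For every $z$, at least half of the weight predicts $h_j(z)$. Hence the measure $|E_\sigma|$ is at least $1/2$ on average over $\sigma$.

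This measure is continuous and piecewise linear in $\sigma$, with corners only where an endpoint on one circle meets an endpoint on the other. By trying those shifts we find one with $|E_\sigma|\ge1/2$. For each $u\in E_\sigma$, append $(z,-h_j(z))$ to $\Lambda_u$, where $z=\zeta(u+\sigma)$. Each appended example is mispredicted by the copy that receives it.

A stage adds at most $L$ endpoints. All endpoints are integer combinations, modulo 1, of the probabilities received so far. This gives the bound on the number of steps.

Fix $v\in V$, and let $e=\Pr_\mu[v(z)\ne b]$. The set of $u$ that ever receive an example on which $v$ errs has measure at most $Te$. These $u$ have $|\Lambda_u|\le T$, and all others have $|\Lambda_u|\le M$. Each stage adds at least $1/2$ to $\int|\Lambda_u|\,du$, so
$$T/2\le M+T^2e .$$
Since $M=T/4$, we get $e\ge1/(4T)$. □

## 3. The episodic model

### 3.1. Definitions

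A *round* has $r$ steps. At step $i$ the environment chooses $x_i$, and the learner then chooses $a_i\in\{-1,1\}$. The *situation* at step $i$ is
$$z_i=(x_1,a_1,\dots,x_{i-1},a_{i-1},x_i).$$
Let $Z$ be the set of all situations. A *policy* is a function $f:Z\to\{-1,1\}$, and the target is an unknown member of a class $F$ of policies.

At the end of a round the environment may say FALSE, provided that $a_i\ne f(z_i)$ for some $i$. It is never obliged to. A *mistake* is a round that ends in FALSE.

The *test* of a policy $f$ is the function
$$t_f(z_i)=\begin{cases}f(z_i)&\text{if }a_j=f(z_j)\text{ for all }j<i,\\ 0&\text{otherwise.}\end{cases}$$
Three facts are immediate.

- **(T1)** $t_f(z_1)\ne0$.
- **(T2)** For $i\ge2$, $t_f(z_i)\ne0$ if and only if $t_f(z_{i-1})=a_{i-1}$.
- **(T3)** If $f$ is the target and the round ends in FALSE, then $t_f(z_r)\ne a_r$.

For a class $G$ of functions from $Z$ to $\{-1,0,1\}$, let
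$$\mathrm{VOTE}_J(G)=\{\mathrm{sign}(g_1+\dots+g_J):g_1,\dots,g_J\in G\}.$$

Let $N\ge2$ and $c\ge1$ be integers. We call $F$ *$(N,c)$-equipped* if, for every integer $1/\epsilon\ge2$, there is a class $G_\epsilon$ of such functions for which two deterministic subroutines are supplied.

- **Search.** Given an explicit distribution $\nu$ of labelled examples $(z,b)$, it either fails or returns $g\in G_\epsilon$ with $\mathbf E_\nu[b\,g(z)]\ge(\epsilon/N)^c$. It does not fail if $\mathbf E_\nu[b\,t_f(z)]\ge\epsilon$ for some $f\in F$. Evaluating $g$ counts as one step.
- **Vote learner.** For each $J\ge1$, it is a standard learner for $\mathrm{VOTE}_J(G_\epsilon)$ with mistake bound $(NJ/\epsilon)^c$.

### 3.2. The upper bound

**Theorem 2.** *For every $c$ there is a constant $C$ such that every $(N,c)$-equipped class of $r$-step policies is learned by a deterministic algorithm that makes at most $N^{C^r}$ mistakes and takes at most $N^{C^r}$ steps per round. In every call to a subroutine, $1/\epsilon$, $J$ and the length of the input are at most $N^{C^r}$.*

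*If the environment says FALSE illegally in at most $\eta$ rounds, the algorithm makes at most $(\eta+1)N^{C^r}$ mistakes.*

We prove this through two lemmas. In both, $F$ is $(N,c)$-equipped.

### 3.3. Moving the blame one step

The first lemma turns labels that no vote fits into labels that no test correlates with.

**Lemma 1.** *Let $\gamma=(\epsilon/N)^c$, and let $J$ and $1/\kappa$ be positive integers with $e^{-J\gamma^2/8}\le\kappa$. Let $\mu$ be an explicit distribution of labelled examples on which every member of $\mathrm{VOTE}_J(G_\epsilon)$ errs with probability at least $2\kappa$. Then we can compute an explicit distribution $\nu$ such that $\nu\le\mu/\kappa$ pointwise and*
$$\mathbf E_\nu[b\,t_f(z)]<\epsilon\qquad\text{for all }f\in F .$$
*The number of steps is polynomial in $1/\kappa$, $1/\gamma$ and the length of $\mu$.*

**Proof:** Let $w(u)$ be $1$ for $u\le0$, be $1-u$ for $0\le u\le1$, and be $0$ for $u\ge1$. Put $\lambda=\kappa\gamma/8$. Having found $g_1,\dots,g_l$, starting from $l=0$, define
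$$S_l(z,b)=\lambda\sum_{i\le l}\bigl(b\,g_i(z)-\gamma/2\bigr),\qquad W_l=\mathbf E_\mu[w(S_l)] .$$
If $W_l<\kappa$, stop. Otherwise call Search on $\nu=\mu\,w(S_l)/W_l$. If it fails, output $\nu$, which has both required properties. If it succeeds, let $g_{l+1}$ be the function returned, and continue.

To bound the number of iterations, let $\phi(u)=\int_u^\infty w$. Then $\phi\ge0$ and $\phi(0)=1/2$. Since $w$ is 1-Lipschitz,
$$\phi(u+\Delta)\le\phi(u)-w(u)\Delta+\Delta^2/2 .$$
We have $|S_{l+1}-S_l|\le2\lambda$, so a successful call gives
$$\mathbf E_\mu\phi(S_{l+1})-\mathbf E_\mu\phi(S_l)\ \le\ -\lambda W_l\gamma/2+2\lambda^2\ \le\ -\kappa^2\gamma^2/32 .$$
There are therefore at most $16/(\kappa\gamma)^2$ successful calls.

It remains to rule out stopping with $W_l<\kappa$. In that case $l\ge1$ and $\Pr_\mu[S_l\le0]<\kappa$. Wherever $S_l>0$, the average of $b\,g_i(z)$ over $i\le l$ exceeds $\gamma/2$.

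Draw $J$ of the $g_i$ uniformly and independently. By Hoeffding's inequality, their vote errs on any example with $S_l>0$ with probability at most $e^{-J\gamma^2/8}\le\kappa$. So some member of $\mathrm{VOTE}_J(G_\epsilon)$ has error less than $2\kappa$ under $\mu$, contrary to assumption. □

The second lemma is the central step. Its input consists of situations in which the announced predictions almost never agree with the test. Its output consists of situations in which the test almost always abstains.

**Lemma 2.** *There is a constant $C_0$, depending only on $c$, with the following property. For every integer $1/\delta\ge2$ there are integers $T,\,1/\delta'\le(N/\delta)^{C_0}$ and a deterministic algorithm that plays $T$ stages. In stage $j$ it announces $h_j:Z\to\{-1,1\}$ and receives an explicit distribution $\mu_j$ on $Z$. It then outputs an explicit distribution $\nu$ on the union of their supports. For every $f\in F$,*
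$$\Pr_{\mu_j}[t_f(z)=h_j(z)]\le\delta'\ \text{ for all }j\quad\Longrightarrow\quad\Pr_\nu[t_f(z)\ne0]\le\delta .$$
*If each $\mu_j$ has length at most $L$, then the number of steps, the cost of evaluating an $h_j$, and the length of $\nu$ are at most $(LN/\delta)^{C_0}$.*

**Proof:** Choose an integer $K$ with $K/8\ge\ln32+c\ln K+3c+1$, and set
$$\epsilon=\frac\delta2,\quad\gamma=\Bigl(\frac\epsilon N\Bigr)^c,\quad J=\frac K{\gamma^{3}},\quad M=\frac{J^c}\gamma,\quad T=4M,\quad\kappa=\frac1{8T},\quad\delta'=\frac{\kappa\delta}4 .$$
Here $M$ is the mistake bound of the vote learner for $\mathrm{VOTE}_J(G_\epsilon)$. Since $1/\gamma\ge\max\{1,\ln(1/\gamma)\}$,
$$\frac{J\gamma^2}8=\frac K{8\gamma}\ \ge\ \ln32+c\ln K+(3c+1)\ln\frac1\gamma\ =\ \ln(32M)\ =\ \ln\frac1\kappa .$$

Play the $T$ stages using Theorem 1 and the vote learner. Whatever distributions are received, every member of $\mathrm{VOTE}_J(G_\epsilon)$ has error at least $1/(4T)=2\kappa$ under the resulting $\mu$. Apply Lemma 1 to obtain $\nu$, and output its marginal on $Z$. The resource bounds follow from those of Theorem 1 and Lemma 1.

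Suppose $f$ satisfies the premise. The labels in $\mu$ are $b=-h_j(z)$, so $\Pr_\mu[t_f(z)=-b]\le\delta'$. Since $\nu\le\mu/\kappa$, this gives $\Pr_\nu[t_f(z)=-b]\le\delta'/\kappa$. As $t_f$ takes values in $\{-1,0,1\}$,
$$\Pr_\nu[t_f(z)\ne0]=\mathbf E_\nu[b\,t_f(z)]+2\Pr_\nu[t_f(z)=-b]\ \le\ \epsilon+\frac{2\delta'}\kappa=\delta .\qquad\square$$

### 3.4. Proof of Theorem 2

Let $f$ be the target, and let $\delta_0=1/2$. For $i=1,\dots,r$, let $T_i$ and $\delta_i$ be the values of $T$ and $\delta'$ that Lemma 2 assigns to $\delta=\delta_{i-1}$.

We define procedures $B_r,\dots,B_1$. Procedure $B_i$ takes functions $h^1,\dots,h^i$ and plays rounds using $h^l$ at each step $l\le i$. If it returns, it returns a distribution on step-$i$ situations such that

- **(a)** every situation in its support has $a_l=h^l(z_l)$ for all $l<i$, and
- **(b)** $\Pr[t_f(z_i)=h^i(z_i)]\le\delta_i$.

*The procedure $B_r$* plays with $h^1,\dots,h^r$ until a round ends in FALSE. It returns the point mass on that round's $z_r$. Property (a) is clear, and (b) follows from (T3).

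*The procedure $B_{i-1}$, for $2\le i\le r$,* runs the algorithm of Lemma 2 with $\delta=\delta_{i-1}$. It answers each announced $h_j$ with the distribution returned by $B_i(h^1,\dots,h^{i-1},h_j)$.

By (b) for $B_i$, the premise of Lemma 2 holds. So the output $\nu$ satisfies $\Pr_\nu[t_f(z_i)\ne0]\le\delta_{i-1}$. By (a) for $B_i$, every situation in its support has $a_{i-1}=h^{i-1}(z_{i-1})$. Thus (T2) gives
$$\Pr_\nu[t_f(z_{i-1})=h^{i-1}(z_{i-1})]\le\delta_{i-1}.$$
The procedure returns the distribution of the prefix $z_{i-1}$ under $\nu$, which satisfies (a) and (b).

*The learner* runs the algorithm of Lemma 2 with $\delta=1/2$, answering each $h_j$ with $B_1(h_j)$. If this run finished, it would give a distribution on step-1 situations with $\Pr[t_f(z_1)\ne0]\le1/2$, contradicting (T1). So it never finishes.

Each mistake ends one call of $B_r$, and the run would finish after $T_1\cdots T_r$ such calls. Hence the learner makes fewer than $T_1\cdots T_r$ mistakes.

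If FALSE can be said illegally, the learner starts again whenever a run finishes. A finished run contains an illegal FALSE, so there are fewer than $(\eta+1)T_1\cdots T_r$ mistakes.

For the resource bounds, note that $N/\delta_i\le(N/\delta_{i-1})^{C_0+1}$. So every $T_i$ and every $N/\delta_i$ is at most
$$P=N^{2(C_0+1)^r},$$
and $T_1\cdots T_r\le P^r$. Let $L_i$ bound the length of the distributions returned by $B_i$. We may take $L_r=O(1)$ and $L_{i-1}=(L_iP)^{C_0}$.

In one round the learner advances at most $r$ runs of Lemma 2, starts at most $r$ new ones, and evaluates $r$ announced functions. All of these quantities are at most $N^{C^r}$ for a suitable $C$. □

## 4. Applications of the general result

### 4.1. Circuits

Let the instances be $n$-bit strings, and encode each situation in $r(n+2)$ bits. Let $F$ be the class of policies with circuits of size $s$, and put $N=s+r(n+2)$. Each test $t_f$ has a circuit of size $\mathrm{poly}(N)$, since it evaluates $f$ on at most $r$ prefixes.

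The following lemma is proved in Appendix A.

**Lemma 3.** *Suppose circuits are efficiently learnable in the standard model. Then there are a constant $c$ and a deterministic algorithm that performs Search for $F$, with $G_\epsilon$ the class of $\{-1,0,1\}$-valued circuits of size $(N/\epsilon)^{c}$. Its running time is polynomial in $N$, $1/\epsilon$ and the length of $\nu$.*

**Theorem 3.** *Suppose circuits are efficiently learnable in the standard model. Then there are a constant $C$ and a deterministic algorithm that learns $F$ in the $r$-step episodic model with at most $N^{C^r}$ mistakes and time $N^{C^r}$ per round.*

**Proof:** Lemma 3 supplies Search. The members of $\mathrm{VOTE}_J(G_\epsilon)$ have circuits of size $\mathrm{poly}(N,J,1/\epsilon)$, so the assumed learner is a vote learner. Thus $F$ is $(N,c')$-equipped for some constant $c'$, and Theorem 2 applies. Each subroutine call takes time polynomial in its parameters and input, which only changes $C$. □

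The assumed learner is used twice here. It first finds correlations in past data, and it is then asked to learn votes of its own hypotheses.

Theorem 3 covers any repeated game with a fixed number of binary moves in which some small circuit never loses. The learner hears only of its losses, and there may be many winning strategies.

### 4.2. Weak and ambiguous reinforcement

A *$k$-valued circuit* outputs the $\ell=\lceil\log_2k\rceil$ bits of a label in $\{0,\dots,k-1\}$.

**Theorem 4.** *Suppose circuits are efficiently learnable in the standard model. Then for all $k\ge2$ and $r\ge1$, a deterministic algorithm learns $k$-valued circuits of size $s$ from ambiguous reinforcement on rounds of $r$ predictions, with mistakes and time per round at most*
$$(n+s)^{k^{O(r)}}.$$
*The case $r=1$ is weak reinforcement, and the bound for that case also holds in the MB model. The implied constant depends only on the assumed learner.*

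**Proof:** Turn each prediction into $\ell$ steps that present the same instance. Read the $\ell$ decisions as a binary number $y$, and predict $\min\{y,k-1\}$. Let the target policy output the successive bits of the correct label. It has a circuit of size $\mathrm{poly}(n,s,r,\ell)$.

Pass FALSE to the episodic learner exactly when a mistake is charged. A charged mistake implies that some predicted label was wrong, and hence that some decision differed from the target policy. So every FALSE is legal. Apply Theorem 3 with $r\ell$ steps, and note that $C^{r\ell}=k^{O(r)}$. □

### 4.3. Equivalence of the models

In the *MBQ model* of [3], a learner in the MB model may also ask arbitrary yes-no questions about the sequence of labelled instances. Each question is charged like a mistake.

**Theorem 5.** *Fix $k\ge2$ and $r\ge1$. For deterministic learners, the following are equivalent.*

1. *Circuits are efficiently learnable in the standard model.*
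2. *$k$-valued circuits are efficiently learnable with weak reinforcement.*
3. *$k$-valued circuits are efficiently learnable in the MB model.*
4. *$k$-valued circuits are efficiently learnable from ambiguous reinforcement on rounds of $r$ predictions.*
5. *Every class of polynomial-size $k$-valued circuits that is efficiently learnable in the MBQ model is efficiently learnable in the MB model.*

**Proof:** Theorem 4 shows that (1) implies (2), (3) and (4).

Conversely, regard a binary target as $k$-valued. Run the learner from (2), (3) or (4), in the last case presenting the current instance $r$ times. Use its first prediction, replacing a nonbinary value arbitrarily. Once the label is shown, we can compute legal reinforcement that charges that learner whenever it was wrong. Each of our mistakes is then one of its mistakes, which proves (1).

Clearly (3) implies (5). Finally, the class of all $k$-valued circuits of size $s$ is efficiently learnable in the MBQ model. The learner asks for the bits of the lexicographically first such circuit consistent with the whole sequence, and then makes no mistakes. So (5) implies (3). □

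### 4.4. Arbitrary classes with an optimization oracle

Let $F$ be any class of functions from a set $X$ to $\{0,\dots,k-1\}$. With the encoding of Section 4.2, a situation is an instance $x$ together with a string $p$ of fewer than $\ell$ bits. The test $t_f(x,p)$ is the next bit of $f(x)$, written as $\pm1$, if $f(x)$ begins with $p$. It is $0$ otherwise.

An *optimization oracle* receives instances $x_j$ and rational cost vectors $q_j\in\mathbb Q^k$. It returns an $f\in F$ that minimizes $\sum_jq_j(f(x_j))$ and that we can evaluate.

**Theorem 6.** *Let $N\ge2$. Suppose we have an optimization oracle for $F$ and, for each $J$, a standard learner for $\mathrm{VOTE}_J(\{t_f:f\in F\})$ with mistake bound $(NJ)^c$. Then a deterministic algorithm learns $F$ with weak reinforcement, and in the MB model, with at most $N^{k^{O(1)}}$ mistakes and as many steps and subroutine calls per trial. The implied constant depends only on $c$.*

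**Proof:** Take $G_\epsilon=\{t_f:f\in F\}$. Since $t_f(x,p)$ depends on $f$ only through $f(x)$, one oracle call maximizes $\mathbf E_\nu[b\,t_f(z)]$. Search returns the maximizer if its value is at least $\epsilon$, and fails otherwise. Apply Theorem 2 with $\ell$ steps, as in the proof of Theorem 4. □

The requirement on the vote learner is purely computational. Each of the indicator classes for $t_f=1$ and $t_f=-1$ has a standard mistake bound at most that of $F$ under weak reinforcement. A vote is a fixed Boolean function of $2J$ such indicators. By Theorems 10 and 14 of [3], suitable vote learners therefore exist with $c$ an absolute constant and $N$ polynomial in $k$ and the full-information mistake bound of $F$.

## 5. Conclusions and future directions

For circuits, and for a bounded number of labels and a bounded delay, the computational difficulty of learning from weak or ambiguous reinforcement is already present in the standard model. Three questions remain.

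First, our exponents grow with $k$ and $r$, while the bounds that ignore computation are polynomial in $k$ and $k^r$. The loss arises because each application of Lemma 2 needs much more reliable input than it produces. Can this be avoided?

Second, with $\eta$ wrong reinforcements we obtain only $(\eta+1)\,\mathrm{poly}(n,s)$ mistakes. Our method does not give the additive dependence on $\eta$ of [3, Theorem 12].

Third, our hypothesis is a learner that asks no queries. Would an efficient learner for circuits that asks membership queries suffice?

## Appendix A

Throughout, $A$ is the assumed standard learner for circuits, with mistake bound $(n+s)^{c_0}$.

### A.1. Removing randomness

We use the following theorem of Impagliazzo and Wigderson [16]. Suppose that some Boolean function is computable in time $2^{O(\ell)}$ on $\ell$-bit inputs and that, for some $\alpha>0$ and all large $\ell$, it has no circuit of size $2^{\alpha\ell}$. Then a deterministic algorithm, given $S$, lists $S$-bit strings in time $\mathrm{poly}(S)$ with this property: every circuit of size $S$ accepts a fraction of the list that is within $1/S$ of its acceptance probability on uniform strings.

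As in [18], $A$ provides such a function. Let $\alpha=1/(2c_0)$ and $s=\lfloor2^{\alpha\ell}\rfloor$. Go through $\{0,1\}^\ell$ in order, and label each string with the opposite of $A$'s prediction, given the earlier labelled strings. This takes time $2^{O(\ell)}$.

If a circuit of size $s$ computed these labels, $A$ would make $2^\ell$ mistakes on it. For large $\ell$ this exceeds $(\ell+s)^{c_0}$, so there is no such circuit.

### A.2. Proof of Lemma 3

We must find a circuit of size $\mathrm{poly}(N,1/\epsilon)$, a bound independent of $\nu$, whose correlation with the labels is at least $(\epsilon/N)^c$. We may assume that $\mathbf E_\nu[b\,t(z)]\ge\epsilon$ for some test $t=t_f$. We first give a randomized procedure.

A *block* is a tuple $\beta=((z_1,d_1),\dots,(z_m,d_m))$ of situations and signs. In this proof, subscripts index positions in a block. The function
$$\Gamma(\beta)=\mathrm{sign}\sum_{i=1}^m d_i\,t(z_i)$$
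has a circuit of size $\mathrm{poly}(N,m)$. So $A$ learns it with mistake bound $M=(Nm)^{c_1}$ for some integer constant $c_1$. Choose $m=K_1N/\epsilon^3$, with the integer constant $K_1$ large enough that
$$e^{m\epsilon^2/2}\ge64M .$$

To generate a labelled block, draw a uniform sign $\sigma$ and independent examples $(z_i,b_i)\sim\nu$. Put $d_i=\sigma b_i$, and label the block $\sigma$. By Hoeffding's inequality,
$$\Pr[\Gamma(\beta)\ne\sigma]\le\Pr\Bigl[\sum_ib_i\,t(z_i)\le0\Bigr]\le e^{-m\epsilon^2/2}.$$

Run $A$ on $Q=8M$ independent labelled blocks, adding a block to its list only when it is mispredicted. With probability at least $1-Qe^{-m\epsilon^2/2}\ge7/8$, all the labels agree with $\Gamma$, and then there are at most $M$ mistakes. The expected number of mistakes is thus at most $M+Q/8=Q/4$.

Let $H$ be the hypothesis held just before a uniformly random one of these $Q$ trials. It has a circuit of size $\mathrm{poly}(N,m)$, and its expected error on a fresh labelled block is at most $1/4$. Equivalently,
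$$\mathbf E[\sigma H(\beta)]\ge1/2,\tag{1}$$
where the expectation includes the choice of $H$.

For $0\le i\le m$, let $p_i$ be the expectation of $H$ on a fresh block with $d_j=b_j$ for $j\le i$ and $d_j=-b_j$ for $j>i$. By (1), $p_m-p_0\ge1$.

Now choose $i\in\{1,\dots,m\}$ uniformly. Using independent draws from $\nu$, fill each position $j<i$ with $(z_j,b_j)$ and each position $j>i$ with $(z_j,-b_j)$. Define
$$g(z)=\tfrac12\bigl(H(\dots,(z,1),\dots)-H(\dots,(z,-1),\dots)\bigr),$$
where the displayed pair is in position $i$. This is a $\{-1,0,1\}$-valued circuit of size $\mathrm{poly}(N,1/\epsilon)$. For either sign $b$,
$$b\,g(z)=\tfrac12\bigl(H(\dots,(z,b),\dots)-H(\dots,(z,-b),\dots)\bigr).$$
Averaging over all the random choices gives
$$\mathbf E\bigl[\mathbf E_\nu[b\,g(z)]\bigr]=\frac1m\sum_{i=1}^m\frac{p_i-p_{i-1}}2\ \ge\ \frac1{2m}.$$
A correlation is at most 1. So with probability at least $1/(4m)$,
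$$\mathbf E_\nu[b\,g(z)]\ge\frac1{4m}.\tag{2}$$

Polynomially many fair bits suffice to simulate all the draws within total variation distance $1/(8m)$. With these bits, (2) holds with probability at least $1/(8m)$. Since $\nu$ is explicit, (2) can be checked exactly. Hence the bit strings that lead to (2) are recognized by a circuit whose size is polynomial in $N$, $1/\epsilon$ and the length of $\nu$.

Apply Section A.1 with $S$ larger than this size, the number of bits, and $8m$. At least one listed string leads to (2). Search tries them all, returns a $g$ satisfying (2) if it finds one, and fails otherwise. For a large enough constant $c$, we have $1/(4m)\ge(\epsilon/N)^c$, and $g$ has size at most $(N/\epsilon)^c$. □
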